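# On the convergence domain of the two-step modulus-based matrix splitting iteration method with small and moderate parameter matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the two-step modulus-based matrix splitting iteration method for linear complementarity problems with an $H_+$-matrix $A$. Let $D$ be the diagonal of $A$, $\rho$ the spectral radius of $D^{-1}|D-A|$, and $\Omega$ the parameter matrix. For accelerated overrelaxation with parameters $\alpha\ge1$ and $0\le\beta\le\alpha$ in both sweeps, we prove convergence when $\beta\rho<2$ and $\Omega\ge(4-3/\alpha)D$. For such $\Omega$, the condition $\beta\rho<2$ is also necessary for every $M$-matrix. For $\beta=\alpha$, the factor $4-3/\alpha$ can be lowered to $2-1/\alpha$ if $\rho\le3/4$, whereas any factor below $2-1/\alpha$ makes the method fail for some $H_+$-matrix. For $\beta=\alpha$, $\Omega=\omega D$ and $\rho\le0.49$, we determine the worst-case convergence threshold for all $\omega>0$ up to a factor $\sqrt{1-\rho^2}$. If $\omega\le1$, this holds for all $\rho<2/3$.

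**Keywords:** linear complementarity problem, two-step modulus-based iteration method, $H_+$-matrix, convergence domain

**MSC 2020:** 90C33, 65F10

## 1 Introduction

Given $A=(a_{ij})\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem $LCP(A,q)$ asks for $z\in R^n$ with
$$z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0.\tag{1}$$
Its theory and applications are treated in [1].

Bai [2] introduced the modulus-based matrix splitting iteration methods for (1), and Zhang [3] introduced the two-step method, which combines a forward and a backward sweep. Its convergence for $H_+$-matrices was studied further by Ke and Ma [4], Zheng and Vong [5], and Fang, Fu and Gu [6]. For the parameter ranges of related one-step methods see [7,8], and for a recent survey see [9].

Our starting point is Theorem 3.2.6 of [6] on the two-step modulus-based accelerated overrelaxation (MBAOR) method. Let $D=\operatorname{diag}(A)$ and $\rho=\rho(D^{-1}|D-A|)$. For $\alpha\ge1$ and $0\le\beta\le\alpha$, that theorem gives convergence if
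$$\Omega\ge D,\ \ \alpha\rho<1,\qquad\text{or}\qquad \rho<\tfrac12,\ \ \alpha\le2,\ \ \left(\tfrac32-\tfrac1\alpha\right)D\le\Omega\le D.$$
For $\Omega=\omega D$, both conditions imply
$$\mu:=\min\left\{\frac1\alpha,\ \frac1\alpha+\omega-1\right\}>\rho.\tag{2}$$
As we explain in Section 2, (2) is exactly what the general criterion of [6] can deliver. To our knowledge, the published conditions for this method with general $H_+$-matrices do not go beyond (2).

In this paper, we show that the alternation of the two sweeps gives a gain of up to a factor two, and that this gain does not require a large parameter matrix. For $\alpha\ge1$ and $0\le\beta\le\alpha$, we prove the following.

- If $\Omega\ge(4-3/\alpha)D$, then $\beta\rho<2$ is sufficient for every $H_+$-matrix and necessary for every $M$-matrix. The factor $4-3/\alpha$ does not depend on $A$ and stays below $4$ as $\beta\rho\to2$. If $\beta=\alpha$ and $\rho\le3/4$, then $\Omega\ge(2-1/\alpha)D$ is enough.
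- If $\beta=\alpha$ and $\Omega=\omega D$, then (2) can be replaced by $\mu>\rho/(2\sqrt{1-\rho^2})$, provided that $\rho\le0.49$, or that $\rho<2/3$ and $\omega\le1$. The method can fail whenever $\mu<\rho/2$.
- If $\beta=\alpha$ and $\Omega=\omega D$ with $\omega<2-1/\alpha$, then the method fails for some $H_+$-matrix.

The sufficient conditions come from two theorems on general splittings. Their proofs estimate the oscillation of the whole sequence of half-steps, rather than the error of one half-step at a time.

Several underlying ideas are classical. For linear systems with $H$-matrices, Neumaier and Varga [10] showed that symmetric SOR has a larger convergence domain than SOR. Differences of successive iterates were used for complementarity problems by Ahn [11]. We also borrow the small-gain principle [12] and storage functions [13] from control theory.

## 2 Preliminaries

Inequalities and absolute values are understood entrywise, and $x^\pm=\max\{\pm x,0\}$. An $M$-matrix has nonpositive off-diagonal entries and a nonnegative inverse. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. We call $A$ an $H_+$-matrix if $\langle A\rangle$ is an $M$-matrix and all $a_{ii}>0$.

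Write $A=D-L-U$, where $L$ is strictly lower triangular and $U$ is strictly upper triangular. A matrix with positive diagonal is an $H_+$-matrix exactly when $\rho=\rho(D^{-1}(|L|+|U|))<1$. If $G\ge0$, then $\rho(G)$ has a nonnegative eigenvector. If moreover $\rho(G)<1$, then $(I-G)^{-1}\ge0$, and $Gv\le\vartheta v$ for some $v>0$ and $\vartheta<1$. For these facts, see [14].

For a positive diagonal matrix $\Omega$, put
$$F(x)=(\Omega+A)x-(\Omega-A)|x|+q=2Ax^+-2\Omega x^-+q.$$
If $A$ is an $H_+$-matrix, then $F$ has exactly one zero $x^*$, and $z^*=|x^*|+x^*$ is the unique solution of (1); see [2] and [6, Theorem 3.1.1].

### 2.1 The two-step modulus-based matrix splitting iteration method

Let $A=M_1-N_1=M_2-N_2$. The method of [3] is
$$\begin{cases}(\Omega+M_1)x^{(k+\frac12)}=N_1x^{(k)}+(\Omega-A)|x^{(k)}|-q,\\ (\Omega+M_2)x^{(k+1)}=N_2x^{(k+\frac12)}+(\Omega-A)|x^{(k+\frac12)}|-q,\end{cases}\tag{3}$$
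with $z^{(k)}=|x^{(k)}|+x^{(k)}$. We call it *convergent* if $x^{(k)}\to x^*$ for all $q$ and all $x^{(0)}$. Number the half-steps consecutively by $x_k=x^{(k/2)}$, and put $d_k=x_{k+1}-x_k$. Then (3) reads
$$(\Omega+M_p)d_k=-F(x_k),\qquad p=1\ (k\text{ even}),\quad p=2\ (k\text{ odd}).\tag{4}$$

**Definition 2.1.** The two splittings are *admissible* if
$$(M_1)_{ii}=(M_2)_{ii}=\lambda_ia_{ii},\qquad (M_1)_{ij}=b_0^{ij}a_{ij},\qquad (M_2)_{ij}=b_1^{ij}a_{ij}\quad(i\ne j),$$
where $0<\lambda_i\le1$ and $b_0^{ij},b_1^{ij}\in[0,1]$.

For admissible splittings, write $\Omega=\operatorname{diag}(\omega_ia_{ii})$ and $h_i=\lambda_i+\omega_i$, and set $b^{ij}_{k+2}=b^{ij}_k$. Row $i$ of (4) becomes
$$h_ix_{k+1,i}=(\lambda_i-1)x_{k,i}+(\omega_i-1)|x_{k,i}|+u_{k,i},\tag{5}$$
where
$$u_{k,i}=-\frac1{a_{ii}}\Big(q_i+\sum_{j\ne i}a_{ij}y^{ij}_k\Big),\qquad y_k^{ij}=|x_{k,j}|+(1-b_k^{ij})x_{k,j}+b_k^{ij}x_{k+1,j}.\tag{6}$$
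If $A$ is an $H_+$-matrix and all $h_i>1$, then $\langle\Omega+M_p\rangle\ge\langle A\rangle$. Hence $\Omega+M_p$ is nonsingular and (3) is well defined.

### 2.2 The two-step MBAOR iteration method

This is the method (3) with
$$M_1=\frac1\alpha(D-\beta L),\qquad M_2=\frac1\alpha(D-\beta U).$$
**Throughout the paper, $\alpha\ge1$ and $0\le\beta\le\alpha$.** These splittings are admissible with $\lambda_i=1/\alpha$. The pair $(b_0^{ij},b_1^{ij})$ equals $(\beta/\alpha,0)$ for $i>j$ and $(0,\beta/\alpha)$ for $i<j$. The cases $\beta=\alpha$ and $\beta=\alpha=1$ are the two-step modulus-based SOR (MBSOR) and Gauss–Seidel (MBGS) methods.

Theorem 3.2.1 of [6] gives convergence if $\rho(\mathcal L_2\mathcal L_1)<1$, where $\mathcal L_p=(\Omega+\langle M_p\rangle)^{-1}(|N_p|+|\Omega-A|)\ge0$. For the MBAOR splittings and $\Omega=\omega D$,
$$\mathcal L_p=I-2(\Omega+\langle M_p\rangle)^{-1}(\mu D-|L|-|U|).$$
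If $\mu>\rho$, some $v>0$ satisfies $\mathcal L_pv<v$ for $p=1,2$. If $\mu\le\rho$, a Perron vector $v$ of $D^{-1}(|L|+|U|)$ satisfies $\mathcal L_pv\ge v$ for $p=1,2$. So this criterion is equivalent to (2).

## 3 Main results

We first estimate a single component of the iteration. We then derive the convergence theorems and examine their sharpness.

### 3.1 Two estimates for a scalar recurrence

Let $0<\lambda\le1$, $\omega>0$, $h=\lambda+\omega>1$ and $\mu=\min\{\lambda,h-1\}$. In this subsection, $x_k,u_k,y_k$ ($k\in\mathbb Z$) are real numbers such that
$$hx_{k+1}=(\lambda-1)x_k+(\omega-1)|x_k|+u_k,\qquad y_k=|x_k|+(1-b_k)x_k+b_kx_{k+1},\tag{7}$$
where $b_{k+2}=b_k\in[0,1]$. We assume that $x_k$ is constant for all sufficiently negative $k$. This provides the start of every induction below.

The recurrence can be written as
$$x_{k+1}=V(x_k)+\frac{u_k}h,\qquad V(x)=\sigma x^++\kappa x^-,\qquad \sigma=1-\frac2h,\quad\kappa=1-\frac{2\lambda}h.$$
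The Lipschitz constant of $V$ is $\max\{|\sigma|,|\kappa|\}=1-2\mu/h<1$. We write $\Delta u_k=u_{k+1}-u_k$, and likewise for other sequences, and put $d_k=\Delta x_k$.

The first estimate uses the seminorm
$$W(u)=\sup_{|k-j|\le2}|u_k-u_j|.$$
For $\omega\ge1$, define
$$\gamma(\lambda,\omega;b_0,b_1)=\begin{cases}\max\left\{1,\ \dfrac{b_0+b_1}{2\lambda},\ 1+\eta\max\{b_0,b_1\}\right\},&h\ge2,\\[3mm] \dfrac{2-|b_0-b_1|\kappa^2}{2\lambda},&h<2,\end{cases}\tag{8}$$
where, for $h\ge 2$,
$$\eta=\frac{(h-1)(4-3\lambda-\omega)}{h^2+2\lambda(h-2)}.$$

**Lemma 3.1.1.** *If $\omega\ge1$ and $W(u)<\infty$, then $W(y)\le\gamma(\lambda,\omega;b_0,b_1)W(u)$.*

**Proof.** Since (7) is positively homogeneous, it suffices to show that $W(u)\le1$ implies $W(y)\le\gamma$. Put
$$\varepsilon=\frac1h,\qquad v_k=\varepsilon u_k,\qquad e_k=\Delta v_k,\qquad\delta=\frac1{2\lambda}=\frac{\varepsilon}{1-\kappa}.$$
We have $|e_k|\le\varepsilon$ and $|e_k+e_{k+1}|\le\varepsilon$. Hence
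$$|se_k+te_{k+1}|\le\max\{s,t\}\,\varepsilon\qquad(s,t\ge0).\tag{9}$$
As $\omega\ge1$, the Lipschitz constant of $V$ is $\kappa$, and induction gives
$$|d_k|\le\delta,\qquad|d_k-e_{k-1}|\le\kappa\delta.\tag{10}$$

(i) *The case $h\ge2$.* Here $0\le\sigma\le\kappa<1$ and $\sigma=1-2\varepsilon$. Put $f_k=x_k^+$, $g_k=x_k^-$ and $C=1+\eta$. Substituting the values of $\sigma$ and $\kappa$ shows that
$$C=\varepsilon\left(1+\frac{(1+\kappa)(1+\sigma)}{1+\sigma(1-\kappa)}\right).\tag{11}$$
We need the bounds
$$C\ge(2+\kappa)\varepsilon,\qquad C\ge\big(1+(2+\sigma)\kappa\big)\varepsilon.\tag{12}$$
The first is immediate. The second holds because, with $t=1-\kappa$,
$$(1+\kappa)(1+\sigma)-(2+\sigma)\kappa(1+\sigma t)=\sigma(\kappa^2+t^2)+t(1-\sigma^2)+\sigma^2t^2\ge0.$$

*Step 1: nonpositive iterates.* Since $V\ge0$, we have $x_k\ge v_{k-1}$. Thus $x_k\le0$ implies
$$g_k\le-v_{k-1},\qquad x_{k+1}=\kappa g_k+v_k\le\varepsilon-(1-\kappa)g_k.\tag{13}$$

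*Step 2: $W(f)\le1/2$.* Let $|k-j|\le2$ and assume $|f_k-f_j|\le1/2$. If $x_k\le0$, then $f_{k+1}\le\varepsilon\le1/2$ by (13). If $x_k>0$, then
$$x_{k+1}-x_{j+1}\le\sigma(f_k-f_j)+\varepsilon\le\tfrac12.$$
In both cases $f_{k+1}-f_{j+1}\le1/2$. Exchanging $j$ and $k$ completes the induction.

*Step 3: if $x_k>0$, then $Q_k:=(2+\sigma)(f_k-f_{k+1})-e_k\le\max\{1,C\}$.*

If $x_{k-1}>0$, then $f_k-f_{k+1}\le x_k-x_{k+1}=\sigma(f_{k-1}-f_k)-e_{k-1}$. By (9),
$$Q_k\le\sigma Q_{k-1}-2e_{k-1}-e_k\le\sigma Q_{k-1}+1-\sigma,$$
so the bound passes from $k-1$ to $k$.

Now let $x_{k-1}\le0$ and write $g=g_{k-1}$. If $g\ge\varepsilon$, then $x_k\le\kappa\varepsilon$ by (13), and $Q_k\le(1+(2+\sigma)\kappa)\varepsilon$. If $g\le\varepsilon$, we use both $f_k-f_{k+1}\le x_k$ and $f_k-f_{k+1}\le(1-\sigma)x_k-v_k$, with weights $1+\sigma$ and $1$. Together with (13), this gives
$$Q_k\le2x_k-v_{k+1}\le2x_k-v_{k-1}+\varepsilon=x_k+\kappa g+\varepsilon\le2\varepsilon+(2\kappa-1)g\le\max\{2,1+2\kappa\}\varepsilon.$$
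The claim follows from $2\varepsilon\le1$ and (12).

*Step 4: $|\Delta y_k|\le\gamma$.* Write $b=b_k$ and $b'=b_{k+1}$. From $y_k=2f_k+b_kd_k$ we obtain
$$\Delta y_k=2\Delta f_k+b'd_{k+1}-bd_k=(2-b+b'\sigma)\Delta f_k+(b+b'\kappa)\Delta g_k+b'e_k.\tag{14}$$
Here $\Delta f_k\,\Delta g_k\le0$ and $|\Delta g_k|\le\delta$. We bound $\tau\Delta y_k$ for $\tau=\pm1$.

If $\tau\Delta f_k\le0$, then $\tau\Delta y_k\le(b+b'\kappa)\delta+b'\varepsilon=(b+b')\delta$.

If $\tau=1$ and $\Delta f_k>0$, then $d_k>0$ and $x_{k+1}>0$, so $d_{k+1}\le\Delta f_{k+1}$. Step 2 gives
$$\Delta y_k\le(2-b')(f_{k+1}-f_k)+b'(f_{k+2}-f_k)\le1.$$

If $\tau=-1$ and $\Delta f_k<0$, then $x_k>0$ and $\Delta g_k\ge0$. By (14) and Steps 2 and 3,
$$-\Delta y_k\le2(1-b')(f_k-f_{k+1})+b'Q_k\le1+b'\max\{\eta,0\}.$$
Each of the three bounds is at most $\gamma$.

*Step 5: an estimate for indices of equal parity.* Put
$$\hat y_k=|x_k|+x_{k+1}=2f_k+d_k=(1+\sigma)f_k+(1+\kappa)g_k+v_k.$$
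We claim that
$$x_k<0,\quad|k-j|=2\quad\Longrightarrow\quad\hat y_k-\hat y_j\le\max\{\delta,C\}.\tag{15}$$
Let $C_0=\varepsilon\max\{2+\kappa,(1+\kappa)^2\}$. If $(1+\kappa)^2>2+\kappa$, then $(1-\kappa)(1+\kappa)^2=1+\kappa(1-\kappa-\kappa^2)<1$. With (12), this shows that $C_0\le\max\{\delta,C\}$. After a shift of indices, there are three cases.

(a) Let $k=2$ and $j=0$. The inequalities $V(x)\ge-\kappa x$ and $V(x)\le\kappa|x|$ give
$$x_2\ge-\kappa x_1+v_1,\qquad(1+\kappa)x_1\le\kappa\hat y_0+v_0.\tag{16}$$
Therefore $\hat y_2=-(1+\kappa)x_2+v_2\le\kappa^2\hat y_0+e_1-\kappa e_0$. Also $\hat y_0\ge d_0\ge e_{-1}-\kappa\delta$ by (10). Using (9), we get
$$\begin{aligned}\hat y_2-\hat y_0&\le(1-\kappa^2)\kappa\delta-(1-\kappa^2)e_{-1}-\kappa e_0+e_1\\&\le\varepsilon\big(\kappa(1+\kappa)+\max\{1-\kappa^2,\kappa\}+1\big)=C_0.\end{aligned}$$

(b) Let $k=0$, $j=2$ and $x_1\le0$. Both relations in (16) are now equalities, so
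$$\hat y_2\ge-(1+\kappa)x_2+v_2=\kappa^2\hat y_0+e_1-\kappa e_0.$$
Since $\hat y_0=d_0\le e_{-1}+\kappa\delta$, the calculation in (a), with the signs of the $e$'s reversed, gives $\hat y_0-\hat y_2\le C_0$.

(c) Let $k=0$, $j=2$ and $x_1>0$. We have $g_0\le-v_{-1}$ and $-g_2\le x_2=\sigma x_1+v_1$. By (13),
$$g_0-g_2\le\sigma x_1+\varepsilon\le(1+\sigma)\varepsilon-\sigma(1-\kappa)(g_0-g_2).$$
Solving for $g_0-g_2$ and using (11), we obtain $\hat y_0-\hat y_2\le(1+\kappa)(g_0-g_2)+\varepsilon\le C$. This proves (15).

*Step 6: $y_k-y_j\le\gamma$ for $|k-j|=2$.* Let $b=b_k=b_j$, and note that
$$y_k=2(1-b\varepsilon)f_k+b(1+\kappa)g_k+bv_k=2(1-b)f_k+b\hat y_k.$$
If $g_k\le g_j$, the first expression and Step 2 give $y_k-y_j\le1$. If $g_k>g_j$, then $x_k<0$, and the second expression and (15) give $y_k-y_j\le b\max\{\delta,C\}\le\gamma$. Steps 4 and 6 settle case (i).

(ii) *The case $h<2$.* Now $-\kappa\le\sigma<0$, so $V(x_{k+1})-V(x_{k-1})=-r_k(x_{k+1}-x_{k-1})$ with $0\le r_k\le\kappa$. The numbers $t_k=x_{k+2}-x_k-e_k$ satisfy
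$$t_k=-r_kt_{k-1}+(1-r_k)e_{k-1}.$$
Hence $|t_k|\le\varepsilon$ by induction, and (9) yields
$$|x_{k+2}-x_k|\le r_k|t_{k-1}|+|(1-r_k)e_{k-1}+e_k|\le(1+\kappa)\varepsilon=(1-\kappa^2)\delta.$$
In particular, $W(|x|)\le W(x)\le\delta$.

If $(b_0,b_1)$ is $(0,0)$ or $(1,1)$, then $W(y)\le2\delta$. If it is $(1,0)$ or $(0,1)$, then $y_k-|x_k|$ runs through the terms of $x$ of one parity, each taken twice. In that case $W(y)\le\delta+(1-\kappa^2)\delta$. Every $(b_0,b_1)$ is a convex combination of these four pairs, with total weight $|b_0-b_1|$ on the last two. Since $y$ is affine in $(b_0,b_1)$, the result follows. $\square$

The second estimate is suited to small $\omega$. For $1<h\le2$, define
$$\nu=\begin{cases}\min\{\mu,1/\sqrt5\},&\omega\le1,\\ \min\{\mu,2/7\},&\omega>1,\end{cases}\qquad\Gamma(\lambda,\omega;b_0,b_1)=|b_0-b_1|\sqrt{1+\frac1{4\nu^2}}+\frac{1-|b_0-b_1|}{\mu}.\tag{17}$$
For a sequence $w$, write $\|w\|_N=(\sum_{k\le N}w_k^2)^{1/2}$.

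**Lemma 3.1.2.** *If $1<h\le2$, then for every $N$,*
$$2\mu\|d\|_{N+1}\le\|\Delta u\|_N,\qquad\|\Delta y\|_N\le\Gamma(\lambda,\omega;b_0,b_1)\|\Delta u\|_N.$$

**Proof.** Write $|x_{k+1}|-|x_k|=s_kd_k$ with $|s_k|\le1$. Then
$$\Delta u_k=hd_{k+1}+c(s_k)d_k,\qquad c(s)=1-\lambda+(1-\omega)s.$$
We have $|c(s)|\le h-2\mu$ and $c(1)=m:=2-h$. The first assertion follows from the triangle inequality. It implies the second when $(b_0,b_1)$ is $(0,0)$ or $(1,1)$. By convexity, it remains to treat $(1,0)$ and $(0,1)$. For these pairs,
$$\Delta y_k=s_kd_k\quad(b_k=1),\qquad\Delta y_k=(1+s_k)d_k+d_{k+1}\quad(b_k=0).$$

Put $r^2=4\nu^2/(1+4\nu^2)$. We seek $p_0,p_1\ge0$ such that
$$\begin{aligned}r^2s^2d^2+p_0d'^2&\le p_1d^2+w^2,\\ r^2\big((1+s)d+d'\big)^2+p_1d'^2&\le p_0d^2+w^2\end{aligned}\tag{18}$$
for all real $d,w$ and $|s|\le1$, where $d'=(w-c(s)d)/h$. Given such numbers, we apply the two lines alternately with $(d,d',w)=(d_k,d_{k+1},\Delta u_k)$ and sum over $k\le N$. The terms with $p_0,p_1$ telescope, and $r\|\Delta y\|_N\le\|\Delta u\|_N$ follows, as required.

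For fixed $d,w$, the left sides of (18) are convex in $s$, so we need only consider $s=\pm1$. Choose $\bar c\ge h-2\mu$. In the first line, and in the second line with $s=-1$, convexity in $c$ allows us to replace $c(s)$ by $\pm\bar c$. Put
$$H=h\bar c,\qquad p_0=h^2-T,\qquad p_1=h^2-r^2-Z.$$
Viewing (18) as inequalities between quadratic forms in $(d,d')$, we see that it holds if
$$\begin{pmatrix}h^2+\bar c^2-2r^2-Z&H\\H&T\end{pmatrix},\quad\begin{pmatrix}h^2+\bar c^2-T&H\\H&Z\end{pmatrix},\quad\begin{pmatrix}h^2+m^2-4r^2-T&hm-2r^2\\hm-2r^2&Z\end{pmatrix}$$
are positive semidefinite. Denote their determinants by $D_1,D_2,D_3$.

(i) *The case $\omega>1$ or $\mu\le1/\sqrt5$.* Take $\bar c=h-2\nu$, so that $h^2+\bar c^2=2H+4\nu^2$. Put $\zeta=4\nu^2-r^2=r^4/(1-r^2)$. Since $h\ge1+\nu$ and $\nu^2\le1/5$, we have $H\ge4/5$, $r^2\le4/9$ and $\zeta\le16/45$. Choose
$$Z=H-r^2,\qquad T=\frac{H^2}{H+\zeta}.$$
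Then $T,Z,p_0,p_1>0$ and $D_1=0$. Moreover,
$$D_2=r^4\left[\left(1+\frac H{H+\zeta}\right)\frac{H-r^2}{1-r^2}-1\right]\ge r^4\left[\frac{22}{13}\cdot\frac{16}{25}-1\right]>0$$
and
$$D_3-D_2=(\bar c-m)\,h\left[2(1-\nu)\left(2\nu+\frac{r^2}h\right)-4r^2\right].$$
If $\omega\le1$, then $\nu=h-1$, so $\bar c=m$ and $D_3=D_2$. If $\omega>1$, then $\bar c\ge m$, and since $h\le2$ the last bracket is at least
$$4\nu(1-\nu)-(3+\nu)r^2=\frac{4\nu}{1+4\nu^2}\,(1-4\nu+3\nu^2-4\nu^3).$$
The cubic is decreasing and equals $3/343$ at $\nu=2/7$. Hence $D_3\ge D_2$, and all three matrices are positive semidefinite.

(ii) *The case $\omega\le1$ and $\mu>1/\sqrt5$.* Now $r=2/3$. Take $\bar c=m=1-\mu$, so that $H=1-\mu^2\in[0,4/5)$ and $h^2+m^2=4-2H$. Choose $Z=4/9$ and $T=3H/4$. Then $p_0,p_1>0$, the diagonal entries of the three matrices are nonnegative, and
$$D_1=H\left(2-\frac{5H}2\right),\qquad D_2=\frac{16-11H}9-H^2,\qquad D_3=\frac{16}{81}+\frac{5H}9-H^2.$$
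These functions of $H$ are concave and are nonnegative at $0$ and at $4/5$. So the three matrices are again positive semidefinite. $\square$

### 3.2 The convergence of the two-step method

**Theorem 3.2.1.** *Let $A$ be an $H_+$-matrix with two admissible splittings, and let $\Omega\ge D$. Define $G\in R^{n\times n}$ by*
$$G_{ii}=0,\qquad G_{ij}=\frac{|a_{ij}|}{a_{ii}}\,\gamma(\lambda_j,\omega_j;b_0^{ij},b_1^{ij})\quad(i\ne j).$$
*If $\rho(G)<1$, then the method (3) is convergent, with an R-linear rate.*

**Proof.** Choose $v>0$ and $\vartheta<1$ with $Gv\le\vartheta v$, and use the norm $\|x\|=\max_i|x_i|/v_i$. Let $V_j$ be the function $V$ of component $j$, and let $\theta\in(0,1)$ bound the Lipschitz constants of all $V_j$. For $0\le K\le N$, define a vector $w[K,N]$ by
$$w_i[K,N]=\max\{|u_{k,i}-u_{k',i}|:K\le k,k'\le N,\ |k-k'|\le2\}.$$

Fix $j$. Extend $u_{K,j},\dots,u_{N,j}$ to a sequence $\tilde u$ on $\mathbb Z$ by repeating its first and last terms. Then $W(\tilde u)=w_j[K,N]$. For $k\le K$, let $\tilde x_k$ be the fixed point of the contraction $x\mapsto V_j(x)+\tilde u_K/h_j$. For $k>K$, define $\tilde x_k$ by (7) with input $\tilde u$. The contraction property and (5) give
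$$|x_{k,j}-\tilde x_k|\le\frac{\theta^{k-K}}{1-\theta}\,|d_{K,j}|\qquad(K\le k\le N+1).$$
For $K\le k\le N$, the outputs $y^{ij}_k$ and $\tilde y^{ij}_k$ therefore differ by at most twice this bound.

Lemma 3.1.1 applies to $\tilde x$ and $\tilde u$. Using it in (6), we find a constant $c$, independent of $K$, $N$ and $l$, such that
$$\|w[K+l,N]\|\le\vartheta\|w[K,N]\|+c\,\theta^l\|d_K\|\qquad(0\le l\le N-K).$$
The case $l=0$ shows that $w_K:=\sup_N\|w[K,N]\|$ is finite. Furthermore, (5) gives $|d_{k+1,j}|\le\theta|d_{k,j}|+|u_{k+1,j}-u_{k,j}|/h_j$. After enlarging $c$, we obtain
$$\begin{pmatrix}w_{K+l}\\\|d_{K+l}\|\end{pmatrix}\le\begin{pmatrix}\vartheta&c\,\theta^l\\c&\theta^l\end{pmatrix}\begin{pmatrix}w_K\\\|d_K\|\end{pmatrix}\qquad(K,l\ge0).$$
The spectral radius of this matrix tends to $\vartheta$ as $l\to\infty$. Fixing a large $l$, we conclude that $\|d_k\|$ decays geometrically. So $x_k$ converges R-linearly, and by (4) its limit is the zero $x^*$ of $F$. $\square$

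**Theorem 3.2.2.** *Let $A$ be an $H_+$-matrix with two admissible splittings, and let $1<h_j\le2$ for all $j$. Define $\widetilde G$ as $G$ in Theorem 3.2.1, with $\Gamma$ in place of $\gamma$. If $\rho(\widetilde G)<1$, then the method (3) is convergent, with an R-linear rate.*

**Proof.** Fix $0\le K\le N$. For all integers $k<K$, redefine $x_k=x_K$ and define $u_k$ by (5). Then $\Delta u_{K-1,i}=h_id_{K,i}$, all earlier differences vanish, and (6) holds for $k\ge K$. Put $w_i=\|\Delta u_{\cdot,i}\|_N$. Lemma 3.1.2 gives
$$w_i\le h_i|d_{K,i}|+\sum_j\widetilde G_{ij}w_j.$$
Hence $w\le2(I-\widetilde G)^{-1}|d_K|$. We apply the first assertion of Lemma 3.1.2 and let $N\to\infty$. This yields a constant $c>1$, independent of $K$, with
$$S_K:=\sum_{k\ge K}d_k^Td_k\le c\,d_K^Td_K=c\,(S_K-S_{K+1}).$$
Thus $S_{K+1}\le(1-1/c)S_K$, and $d_k$ decays geometrically. The conclusion follows from (4). $\square$

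We now specialize these theorems to the relaxation methods.

**Theorem 3.2.3.** *Let $A$ be an $H_+$-matrix, $\alpha\ge1$ and $0\le\beta\le\alpha$. The two-step MBAOR method is convergent if one of the following conditions holds:*

(i) *$\Omega\ge(4-3/\alpha)D$ and $\beta\rho<2$;*

(ii) *$\Omega\ge(2-1/\alpha)D$, $\beta\rho<2$, and either $\rho\le2/3$, or $\beta=\alpha$ and $\rho\le3/4$;*

(iii) *$\Omega\ge D$ and $\bar\gamma\rho<1$, where $\bar\gamma=\max_j\gamma(1/\alpha,\omega_j;\beta/\alpha,0)$.*

*Moreover, $\bar\gamma<\alpha$ whenever $\Omega\ge D$, $\alpha>1$ and $\beta>0$.*

**Proof.** Put $\lambda=1/\alpha$. Since $\gamma$ is symmetric in $b_0,b_1$, we have $G\le\bar\gamma D^{-1}(|L|+|U|)$. So (iii) follows from Theorem 3.2.1.

Under (i), every component has $h\ge4-2\lambda\ge2$ and $\eta\le0$. Hence $\bar\gamma=\max\{1,\beta/2\}$, and (iii) holds.

For every $h\ge2$, we have $4-3\lambda-\omega\le2(1-\lambda)$ and $(h-1)/h^2\le1/4$. Therefore
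$$\eta\le\frac{1-\lambda}2.\tag{19}$$
Under (ii), all $h_j\ge2$, so $1+\eta<3/2$. This gives (iii) when $\rho\le2/3$. If $\beta=\alpha$, then (19) gives $1+\eta<4/3$ for $\alpha<3$, and $1+\eta<\alpha/2$ for $\alpha\ge3$. Hence $\rho\le3/4$ suffices in that case.

Finally, let $\lambda<1$ and $\beta>0$. For $h\ge2$, each term in (8) is smaller than $1/\lambda$, by (19) and $(3-\lambda)/2<1/\lambda$. For $h<2$, we have $\gamma<1/\lambda$ because $\kappa>0$. $\square$

Thus, for $\alpha>1$ and $\beta>0$, condition (iii) is strictly weaker than the condition $\alpha\rho<1$ of [6] for every $\Omega\ge D$. By (i), if $\Omega\ge\frac52D$, then the two-step MBSOR method converges for all $1\le\alpha\le2$ and all $H_+$-matrices.

**Theorem 3.2.4.** *Let $A$ be an $H_+$-matrix and $\beta=\alpha\ge1$. Suppose that*
$$\min\left\{\frac1\alpha,\ \frac1\alpha+\min_j\omega_j-1\right\}>\frac{\rho}{2\sqrt{1-\rho^2}}.\tag{20}$$
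*Then the two-step MBSOR method is convergent if either of the following conditions holds:*

(i) *$\Omega\le D$ and $\rho<2/3$;*

(ii) *$\Omega=\omega D$ with $\omega>0$, and $\rho\le0.49$.*

**Proof.** Let $\mu_j=\min\{1/\alpha,h_j-1\}$. Condition (20) says that $\mu_j>0$ and $\rho\sqrt{1+1/(4\mu_j^2)}<1$ for all $j$.

Under (i), we have $1<h_j\le2$, and the value of (17) for component $j$ is
$$\max\left\{\frac32,\ \sqrt{1+\frac1{4\mu_j^2}}\right\}.$$
Hence $\rho(\widetilde G)<1$, and Theorem 3.2.2 applies.

Under (ii), the case $\omega\le1$ is covered by (i). If $1<\omega\le2-1/\alpha$, the same argument applies with $\sqrt{65}/4$ in place of $3/2$, because $0.49\cdot\sqrt{65}/4<1$. If $\omega\ge2-1/\alpha$, then (20) implies $\alpha\rho<2$, and Theorem 3.2.3(ii) applies. $\square$

For example, the two-step MBGS method with $\frac12D\le\Omega\le D$ converges whenever $\rho<2/3$. The corresponding result of [6] requires $\rho<1/2$.

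### 3.3 The sharpness of the conditions

**Theorem 3.3.1.** (i) *Let $A$ be any $M$-matrix, $\Omega\ge D$ and $\beta\rho\ge2$. Then the two-step MBAOR method is not convergent. If $\beta\rho>2$, there are $q$ and $x^{(0)}$ for which $z^{(k)}$ is constant and different from $z^*$.*

(ii) *Let $\beta=\alpha$, $\Omega=\omega D$, $0<\rho<1$ and $1/\alpha+\omega-1<\rho/2$. Then such $q$ and $x^{(0)}$ exist for $A=\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix}$.*

**Proof.** Suppose that two vectors $x,x'$ and a number $t$ satisfy
$$x-x'=v\ne0,\qquad x^+-x'^+=tv,\qquad\big(M_1+M_2+2t(\Omega-A)\big)v=0.\tag{21}$$
Choose $q$ so that $F(x)=(\Omega+M_1)v$. Since
$$F(x)-F(x')=2\Omega v-2t(\Omega-A)v=(2\Omega+M_1+M_2)v,$$
we get $F(x')=-(\Omega+M_2)v$. By (4), the half-steps starting from $x$ alternate between $x$ and $x'$. Hence $x^{(k)}=x$ for all $k$, and $x\ne x^*$ because $F(x)\ne0$.

Let $i$ be the first index with $v_i\ne0$. As $M_1$ is lower triangular, $F(x)_i\ne0$. If $x_i>0$, then $z=2x^+$ has $z_i>0$ and $(Az+q)_i=F(x)_i\ne0$, so $z\ne z^*$. It remains to realize (21).

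(i) Put $\lambda=1/\alpha$ and $b=\beta/\alpha$. Then
$$M_1+M_2+2t(\Omega-A)=2\lambda D+2t(\Omega-D)-(b-2t)(L+U).$$
For $0\le t\le b/2$, the matrix $(b-2t)(2\lambda D+2t(\Omega-D))^{-1}(L+U)$ is nonnegative. Its spectral radius is $\beta\rho/2$ at $t=0$ and $0$ at $t=b/2$. So it equals $1$ at some $t\in[0,b/2)$, and $t>0$ if $\beta\rho>2$. Take a corresponding Perron vector $v\ge0$, and put $x=tv$ and $x'=(t-1)v$.

(ii) The hypothesis gives
$$t:=\frac{2/\alpha+\rho}{2(1+\rho-\omega)}\in(0,1).$$
Then (21) holds with $v=(1,-1)^T$, $x=(t,t-1)^T$ and $x'=(t-1,t)^T$. $\square$

Combining Theorems 3.2.3 and 3.3.1 gives a criterion that is exact for each individual $M$-matrix.

**Corollary 3.3.1.** *Let $A$ be an $M$-matrix, $\alpha\ge1$ and $0\le\beta\le\alpha$. Assume that $\Omega\ge(4-3/\alpha)D$, or that $\beta=\alpha$, $\rho\le3/4$ and $\Omega\ge(2-1/\alpha)D$. Then the two-step MBAOR method is convergent if and only if $\beta\rho<2$.*

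Theorem 3.3.1 also shows that the right side of (20) cannot be replaced by any number smaller than $\rho/2$. The next result shows that, for $1\le\alpha\le2$, the factor $4-3/\alpha$ in Theorem 3.2.3(i) cannot be lowered below $2-1/\alpha$.

**Theorem 3.3.2.** *Let $\beta=\alpha\ge1$ and $0<\omega<2-1/\alpha$. There are an $H_+$-matrix $A$ and vectors $q$, $x^{(0)}$ such that the iterates $z^{(k)}$ of the two-step MBSOR method with $\Omega=\omega D$ do not converge to $z^*$.*

**Proof.** Put $h=1/\alpha+\omega$ and $m=2-h>0$. If $m>1/2$, apply Theorem 3.3.1(ii) with $\rho$ close to $1$. So let $0<m\le1/2$.

We construct positive iterates whose errors $\xi_k=x_k-x^*$ satisfy $\xi_{k+2}=-\xi_k$. A scalar sequence with this property is identified with $(\xi_0,\xi_1)^T$. Put
$$E=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad Y=\begin{pmatrix}1&1\\0&2\end{pmatrix},\qquad R=(hE+mI)^{-1}.$$
The shift $k\mapsto k+1$ acts as $E$. For positive iterates, (5) and (6) are linear. If $A=I-B$ with $B_{ii}=0$, the error equations are
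$$\xi_{\cdot,i}=\sum_{j<i}B_{ij}\,RY\,\xi_{\cdot,j}+\sum_{j>i}B_{ij}\,REYE^{-1}\,\xi_{\cdot,j}.\tag{22}$$
With $S=ERY$, the two matrices in (22) are $E^{-1}S$ and $SE^{-1}$.

We claim that $E^{-1}S^\ell$ has a real eigenvalue $\chi>1$ for some odd $\ell\ge3$. Put $P=1+(1-m)^2$. Then
$$S=\frac1{2P}\begin{pmatrix}h&h+2m\\-m&2h-m\end{pmatrix},\qquad\operatorname{tr}S=\frac{3-2m}P,\qquad\det S=\frac1P,\qquad\operatorname{tr}(E^{-1}S)=\frac{1+m}P.$$
It suffices to prove that
$$\operatorname{tr}(E^{-1}S^\ell)>1+P^{-\ell},\tag{23}$$
since the characteristic polynomial of $E^{-1}S^\ell$ is then negative at $1$. We compute the trace from the Cayley–Hamilton theorem and $\operatorname{tr}E^{-1}=0$.

For $4/25\le m\le1/2$, take $\ell=3$. Then (23) becomes $(1-m^2)(7-3m)>P^3+1$. On this interval the left side is concave and the right side is convex. At $m=4/25$ the two sides are separated by $6$, and at $m=1/2$ they are separated by $4$, with the left side larger in both cases. So (23) holds.

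For $0<m<4/25$, write $m=s(1-s)$ with $0<s<1/5$. The eigenvalues of $S$ are $\zeta_1=1/(1+s^2)$ and $\zeta_2=1/(1+(1-s)^2)<25/41$, and
$$\operatorname{tr}(E^{-1}S^\ell)=\frac{(1+m)(\zeta_1^\ell-\zeta_2^\ell)}{1-2s}.$$
Take an odd $\ell\in[1/s,1/s+2)$. Then $\zeta_1^\ell\ge1-\ell s^2>1-\frac75s$. Also $\ell\zeta_2^\ell\le5(25/41)^5<1/2$, so $\zeta_2^\ell<s/2$. Hence the trace exceeds $1+m>1+s/2>1+(\zeta_1\zeta_2)^\ell$. This proves the claim.

Now let $n=\ell=2p+1$, and order the indices in a cycle $i_0,i_1,\dots,i_\ell=i_0$ with
$$i_0=p+1,\qquad i_{2j-1}=p+1+j,\qquad i_{2j}=j\quad(1\le j\le p).$$
Then $i_t>i_{t-1}$ exactly when $t$ is odd. Since $E^2=-I$, the product of the matrices in (22) around the cycle is $(-1)^pE^{-1}S^\ell$.

Let the only nonzero entries of $B$ be the $B_{i_ti_{t-1}}$, each of modulus $\chi^{-1/\ell}$, with signs chosen so that their product is $(-1)^p/\chi$. Then $\rho=\chi^{-1/\ell}<1$, so $A=I-B$ is an $H_+$-matrix. Place an eigenvector for $\chi$ at $i_0$ and propagate it around the cycle. This gives a nonzero solution $\xi$ of (22).

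Choose $x^*>\max\{|\xi_0|,|\xi_1|\}$ and $q=-2Ax^*$. The positive vectors $x_k=x^*+\xi_k$ then form an orbit of the method. We have $\xi_0\ne0$, since otherwise the orbit would be constant. Thus $z^{(k)}=2x^*+2(-1)^k\xi_0$ does not converge. $\square$

For the two-step MBGS method with $\Omega=\frac12D$, we have $m=1/2$, and $\chi>1.83$ is the larger root of $\chi^2-2.112\chi+0.512$. The resulting $3\times3$ matrix has $\rho<0.82$. So the best bound on $\rho$ for this method lies between $2/3$ and $0.82$.

## 4 Numerical examples

The following values are obtained by evaluating the conditions above. They are not results of computer runs.

**Example 4.1.** Consider the test matrix $A(1,0,0)$ of [6], which is the five-point Laplacian on a $30\times30$ grid plus the identity. It is an $M$-matrix with $\rho=\frac45\cos\frac\pi{31}\approx0.7959$. For the two-step MBSOR method with $\Omega\ge D$, the range given in [6] ends at $\alpha=1/\rho\approx1.256$.

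For $\Omega=\frac32D$ and $1\le\alpha\le2$, we have $h\ge2$, and (19) gives $\bar\gamma\le5/4<1/\rho$. So the method converges on this whole interval.

For $\Omega=2D$ and $\lambda=1/\alpha>\rho/2>0.39$, we have
$$1+\eta=\frac{6+3\lambda}{4+4\lambda+3\lambda^2}\le\frac54.$$
By Theorems 3.2.3(iii) and 3.3.1(i), the method with $\alpha\ge1$ is convergent if and only if $\alpha<2/\rho\approx2.513$.

**Example 4.2.** Table 1 compares (2) with Theorem 3.2.4(i) and with the failure ranges of Theorem 3.3.1.

**Table 1:** Parameter ranges for $\Omega\le D$

| Method | $\rho$ | Sufficient by (2) | Sufficient by Theorem 3.2.4 | Can fail |
|---|---|---|---|---|
| MBSOR, $\Omega=D$ | 0.2 | $\alpha<5$ | $\alpha\le9.79$ | $\alpha\ge10$ |
| | 0.4 | $\alpha<2.5$ | $\alpha\le4.58$ | $\alpha\ge5$ |
| | 0.6 | $\alpha<5/3$ | $\alpha<8/3$ | $\alpha\ge10/3$ |
| MBGS, $\Omega=\omega D$, $\omega\le1$ | 0.2 | $\omega>0.2$ | $\omega\ge0.103$ | $\omega<0.1$ |
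| | 0.4 | $\omega>0.4$ | $\omega\ge0.219$ | $\omega<0.2$ |
| | 0.6 | $\omega>0.6$ | $\omega>0.375$ | $\omega<0.3$ |

## 5 Concluding remarks

We have given two convergence criteria for the two-step modulus-based method with admissible splittings of an $H_+$-matrix. For the MBAOR splittings with $\alpha\ge1$ and $0\le\beta\le\alpha$, they yield the threshold $\beta\rho<2$ as soon as $\Omega\ge(4-3/\alpha)D$, and this threshold is exact for every $M$-matrix. For the MBSOR splittings they also give nearly sharp conditions when $\Omega\le D$ and $\rho<2/3$. These results concern the size of the convergence domain, and we do not claim that the new parameter values give faster convergence.

Some questions remain open. For $1<\alpha\le2$, the least factor $\omega_*$ such that $\Omega\ge\omega_*D$ makes the two-step MBSOR method converge for all $H_+$-matrices lies between $2-1/\alpha$ and $4-3/\alpha$, but we have not determined it. We have also not treated sweeps with different values of $\alpha$.
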